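\documentclass[reprint,onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm,bbm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{definition}{Definition}
\newtheorem{mainresult}{Main Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The optimal cost of simulating a neural network with bounded stochastic STDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Helson, Tanr\'e and Veltz proposed a mean-field approximation that lowers from $N^2$ to $N$ the cost of simulating $N$ binary neurons with all-to-all stochastic spike-timing-dependent plasticity (STDP). We determine how far such a reduction can go. We assume bounded weights, firing rates bounded away from zero, and STDP curves that are continuous, decaying and bounded away from one. Cost is the expected number of operations on real numbers. For a fixed sigmoid rate function, no approximation is needed: the spike trains on $[0,T]$ can be drawn from their exact law at cost $O(N(1+T))$, and that of one neuron at a cost bounded independently of $N$. We then prove matching upper and lower bounds, for a fixed horizon and the worst initial condition, over all algorithms with total variation error at most $\varepsilon\le 1/2$. For a sigmoid of slope $\sigma\ge1$, the optimal cost is of order $N\min(\sigma^2,N)$. For a rectified power $x_+^r$ above a baseline rate, it is linear in $N$ if and only if $r>2$. It is of order $N\log N$ for $r=2$ and $N^{3/2}$ for $r=1$. These orders do not depend on the plasticity rule.
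\end{abstract}

\maketitle

Spike-timing-dependent plasticity (STDP) \cite{bi} gives each synapse its own dynamics. In a fully connected network of $N$ neurons, each spike may modify about $2N$ weights, so a direct simulation needs of order $N^2$ operations per unit of time. Event-driven and lazy simulators postpone the update of a synapse until it transmits a spike \cite{morrison,bautembach}, but they still visit every outgoing synapse of a spiking neuron. Procedural connectivity saves memory by regenerating the synapses on demand, provided that they are static \cite{knight}.

A different route is to replace the network by a mean-field (MF) description; see \cite{zhou,fournier} for rigorous limits of diffusions with adaptive weights. For a Wilson--Cowan network with stochastic STDP, Helson, Tanr\'e and Veltz \cite{htv} introduced a typical neuron that carries the joint distribution of its incoming weights and of the presynaptic states. Simulating $N$ typical neurons has a cost of order $N$. This scheme is approximate: the identification of the limit is left as a conjecture, and the numerical solution involves a grid, a cut-off and a polynomial fit. Two questions follow. How accurate can a simulation of linear cost be? And for which networks does such a simulation exist?

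For static interactions, it is known that a nonlinear rate can sometimes be realised without computing its argument. A Bernoulli factory \cite{keane,nacu} produces a coin of bias $f(p)$ from coins of unknown bias $p$. Anari \textit{et al.} \cite[Sec.~6.4]{anari} used factories to update an Ising spin exactly from a few random neighbours. Kalikow decompositions play a similar role for spiking networks \cite{galves,phi}. The closest result on the influence of smoothness is due to Holtz, Nazarov and Peres \cite{holtz}. For non-integer $r$, they showed that $C^r$ regularity of $f$ corresponds to a tail $n^{-r/2}$ for the number of tosses, when $p$ stays away from $0$ and $1$. This suggests a threshold at $r=2$. However, it concerns one exact coin with an unlimited supply of independent inputs. In a network, many dependent decisions are taken, their errors may be pooled, and the inputs are plastic weights that are themselves costly to obtain.

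Here, we answer the first question for the model of \cite{htv} with bounded weights, and the second for two standard families of rate functions. For the sigmoid used in \cite{htv}, linear cost is compatible with zero error. The main observation is that a synapse which has never been updated can be evaluated exactly in constant expected time, however long the network has been running. We then prove lower bounds that hold for all algorithms, exact or approximate, and match the cost of our simulators up to constants. They show that the order of the cost is set by the rate function, and that plasticity changes only the constant.

Section~\ref{sec:model} recalls the model and defines the cost of a simulation. Section~\ref{sec:results} states the results, and Section~\ref{sec:comparison} compares them with the MF scheme. The proofs are in the Supplemental Material (SM).

\section{Presentation of the model}\label{sec:model}

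\subsection{Microscopic model}

We use the network of \cite{htv}, with $N\ge2$ neurons. Neuron $i$ has a potential $V^i_t\in\{0,1\}$ and an age $S^i_t\ge0$, which is the time since its last spike. For $i\ne j$, the weight $W^{ij}_t$ from $j$ to $i$ belongs to $\mathcal W=\{-K,\dots,K\}$, where $K\ge1$. Diagonal weights have no effect on the dynamics, and we set them to zero. The synaptic current is
\[
I^i_t=\frac1N\sum_j W^{ij}_tV^j_t\in[-K,K].
\]
The ages grow at unit speed, and the jumps are the following.
\begin{itemize}
\item $V^i$ jumps from $1$ to $0$ at rate $\beta>0$.
\item $V^i$ jumps from $0$ to $1$ at rate $\alpha(I^i_t)$. This is a spike, and it resets $S^i$ to $0$.
\item At a spike of $i$, for each $j\neq i$, the weight $W^{ij}$ increases by one with probability $p^+(S^j,W^{ij})$, and $W^{ji}$ decreases by one with probability $p^-(S^j,W^{ji})$. These updates are independent.
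\end{itemize}

\begin{assumption}\label{a:rule}
The functions $p^\pm(s,w)$ are continuous in $s$, and $\bar p=\sup p^\pm<1$. Moreover, $p^+(s,K)=p^-(s,-K)=0$, and $p^-(s,w)\to0$ as $s\to\infty$.
\end{assumption}

The decay of $p^-$ is used only for the lower bounds. The assumption covers the curves $A_\pm e^{-s/\tau_\pm}$ with hard bounds simulated in \cite{htv}, where $A_+=0.8$ and $A_-=0.6$. It also covers rules with absorbing weights, and static networks.

\begin{assumption}\label{a:rate}
On $[-K,K]$, the function $\alpha$ coincides with a function $\tilde\alpha:\mathbb R\to[\alpha_m,\alpha_M]$, with $\alpha_m>0$, of the form
\[
\tilde\alpha(x)=\sum_{k\in\mathbb Z}\hat\alpha_k e^{\ii\omega_kx},\qquad \omega_k=\frac{\pi k}{2K},\qquad \sum_k|\hat\alpha_k|<\infty .
\]
\end{assumption}

We measure the roughness of $\alpha$ by
\begin{equation}\label{eq:Phi}
F(n)=\sum_k|\hat\alpha_k|\min(k^2,n),\qquad \Phi=\min\{N,\,1+F(N)\}.
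\end{equation}
Our two main examples, with $0<\alpha_m<\alpha_M$, are the sigmoid and the rectified power:
\begin{align}
\alpha(x)&=\alpha_m+\frac{\alpha_M-\alpha_m}{1+e^{-\sigma x}}, &&\sigma\ge1,\label{eq:sig}\\
\alpha(x)&=\alpha_m+(\alpha_M-\alpha_m)\Big(\frac{x_+}{2K}\Big)^r, &&r>0.\label{eq:pow}
\end{align}
Both satisfy Assumption~\ref{a:rate}; see Lemma~\ref{lem:fourier} in the SM. The simulations of \cite{htv} use \eqref{eq:sig} with $\sigma=1.5$.

\subsection{Toward the optimal cost}

\subsubsection{Method overview}

Our simulator records the spike trains and updates no weight when a neuron spikes. To decide whether neuron $i$ spikes, it selects some presynaptic neurons $j$ at random and reconstructs each $W^{ij}_t$ from the spike trains of $i$ and $j$. A Bernoulli factory, built from the Fourier series of $\alpha$, turns these values into an exact decision.

For the lower bounds, we hide a small bias in each row of the initial weight matrix. The true spike trains carry information about these biases. An accurate simulator must output as much information, and it can obtain it only by reading weights.

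\subsubsection{Definition of the cost}

We call $(V^i_t)_{1\le i\le N,\,0\le t\le T}$ the \textit{raster}, and represent it by its list of jumps.

\begin{definition}\label{def:cost}
An $\varepsilon$-simulator is a randomised algorithm that has random access to an arbitrary initial condition $(V_0,S_0,W_0)$ and outputs a raster. For every initial condition, the law of its output must be within total variation distance $\varepsilon$ of the true law. It is exact if $\varepsilon=0$. We denote by $\mathcal C(N,T,\varepsilon)$ the infimum, over $\varepsilon$-simulators, of the expected number of operations for the worst initial condition.
\end{definition}

One operation is an arithmetic operation or an elementary function on real numbers, a uniform draw, an evaluation of $\alpha$ or $p^\pm$, or an access to the input or to an initially blank memory. Every run counts at least one operation. Constants that do not depend on the initial condition may be tabulated. Our simulators use $O(\sqrt N)$ of them, obtained from the $\hat\alpha_k$. If the initial weights are independent draws from a given distribution, as in the simulations of \cite{htv}, each can be drawn when it is first read.

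\section{Main results}\label{sec:results}

Our first result is an exact simulator.

\begin{mainresult}\label{mr:upper}
Under Assumptions~\ref{a:rule} and~\ref{a:rate}, there is a constant $C$, depending only on $K,\alpha_m,\alpha_M,\beta$ and $p^\pm$, such that the following holds for all $N$, $T$ and initial conditions.
\begin{enumerate}
\item The raster can be drawn from its exact law at expected cost at most $CN(1+T)\Phi$.
\item Any prescribed final weight $W^{ij}_T$ can then be obtained at expected cost at most $C$. The raster and the weights so obtained have the exact joint law.
\item The path $(V^i_t)_{t\le T}$ of one prescribed neuron can be drawn from its exact law at expected cost at most $Ce^{C\Phi T}$.
\end{enumerate}
If $\sum_kk^2|\hat\alpha_k|<\infty$, and in particular for a fixed sigmoid, $\Phi$ is bounded independently of $N$.
\end{mainresult}

The raster has of order $NT$ jumps. Hence, for a fixed sigmoid and $T\ge1$, the first bound is optimal in both $N$ and $T$. The third one gives access to a typical neuron of the finite network without taking a limit.

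Our second result shows where linear cost stops being possible.

\begin{mainresult}\label{mr:sharp}
Let Assumption~\ref{a:rule} hold and fix $T>0$. Let $N\ge2$ and $0\le\varepsilon\le1/2$.
\begin{enumerate}
\item For the sigmoid \eqref{eq:sig},
\[
\mathcal C(N,T,\varepsilon)\asymp N\min(\sigma^2,N).
\]
\item For the rectified power \eqref{eq:pow},
\[
\mathcal C(N,T,\varepsilon)\asymp
\begin{cases}
N & \text{if } r>2,\\[2pt]
N\log N & \text{if } r=2,\\[2pt]
N\min\big\{\sqrt N,\ (\sqrt N/\varepsilon)^{1/r}\big\}^{2-r} & \text{if } 0<r<2.
\end{cases}
\]
\end{enumerate}
Here $1/0=\infty$, and $\asymp$ means that the ratio of the two sides lies between two positive constants independent of $N$, $\varepsilon$ and $\sigma$.
\end{mainresult}

For $r\le1$, allowing an error does not change the order. The threshold-linear rate costs $N^{3/2}$ and the square-root rate costs $N^{7/4}$, whether $\varepsilon=0$ or $\varepsilon=1/2$. For $1<r<2$, exact simulation costs $N^{2-r/2}$, whereas a fixed positive error lowers this to $N^{1/2+1/r}$. Taking $\sigma=\sqrt N$ amounts to scaling the synapses by $1/\sqrt N$, as in balanced networks \cite{balanced}. In that regime the quadratic cost cannot be avoided in the worst case.

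Every superlinear lower bound above counts only the entries of $W_0$ that are read. It therefore holds even if all other computations are free.

An MF scheme aims at the law of individual neurons rather than that of the whole raster. For the sigmoid, this weaker goal leads to the same lower bound.

\begin{proposition}\label{prop:marginal}
Let Assumption~\ref{a:rule} hold, fix $T>0$ and let $\alpha$ be given by \eqref{eq:sig}. There are $\eta_0,c,C>0$, independent of $N$ and $\sigma$, with the following property. Suppose that $\min(\sigma^2,N)\ge C$. Suppose that, for every initial condition and every $i$, an algorithm outputs a raster whose $i$th path has a law within total variation distance $\eta_0$ of that of $V^i$. Then, for some initial condition, it reads on average at least $cN\min(\sigma^2,N)$ entries of $W_0$.
\end{proposition}

\section{Comparison with the mean-field simulation}\label{sec:comparison}

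With the parameters of \cite{htv}, the MF scheme and our simulator both have a cost of order $NT$ for $T\ge1$. Ours has no time step, no cut-off on the ages and no finite-size error. It reproduces the fluctuations and the correlations of the finite network, and it accepts any initial weight matrix.

The comparison concerns orders of growth, and we report no implementation. The constant in Main Result~\ref{mr:upper} comes from a crude coalescence estimate and can be very large when $K$ is large. Replaying each requested synapse from time $0$ avoids this estimate. It gives a constant independent of $p^\pm$, at the price of another factor $1+T$. Our simulator also keeps the spike history, so its memory grows with $T$, unlike that of the MF scheme.

\section{Discussion}

The orders in Main Result~\ref{mr:sharp} are the same for all admissible rules, including $p^\pm\equiv0$. The reason for the upper bound is that STDP is local. Given two spike trains, the synapse between them is a finite Markov chain with its own noise, and it need not be evaluated unless a spike decision asks for it.

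The lower bounds are worst-case statements about labelled neurons. The hard initial conditions have independent and identically distributed rows of $\pm1$ weights, currents close to the threshold, and large ages. For exponential STDP curves, ages of order $\log N$ suffice. Other initial conditions, or population averages alone, may be cheaper to simulate.

We leave two questions open. The first is the optimal dependence on $T$ when the weights are unbounded. The second is whether the exponential dependence on $T$ is necessary for drawing one neuron at a cost independent of $N$.

\section{Conclusion}

For bounded stochastic STDP satisfying Assumption~\ref{a:rule} and a fixed sigmoid, the linear cost of the MF scheme is attained by an exact simulation of the network. When the slope of the sigmoid diverges, or for a rectified power $r\le2$, no algorithm of linear cost reproduces the raster within total variation distance $1/2$ for all initial conditions.

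\section*{Supplemental Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{proposition}{0}
\setcounter{definition}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\thedefinition}{S\arabic{definition}}
\renewcommand{\thelem}{S\arabic{lem}}

\section{Proofs}

The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, $\varepsilon$, $\sigma$ or the initial condition.

\subsection{Preliminaries}

Let $\Pb^\circ$ be the law of the network with the same initial law, the same $\beta$ and $p^\pm$, and $\alpha\equiv1$. By Girsanov's formula for marked point processes \cite{bremaud}, the true law on $[0,t]$ has density $\prod_i\mathcal L_i$ with respect to $\Pb^\circ$, where
\begin{equation}\label{eq:girsanov}
\mathcal L_i=\exp\Big(-\int_0^t\big(\alpha(I^i_u)-1\big)(1-V^i_u)\,du\Big)\prod_{\tau\le t\text{ spike of }i}\alpha(I^i_{\tau^-}).
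\end{equation}

\begin{lem}\label{lem:fourier}
The functions \eqref{eq:sig} and \eqref{eq:pow} satisfy Assumption~\ref{a:rate}. For \eqref{eq:sig}, we have $\Phi\le C\min(\sigma^2,N)$. For \eqref{eq:pow}, we have $|\hat\alpha_k|\le C|k|^{-1-r}$ for $k\ne0$, and $\Phi$ is at most $C$, $C\log N$ or $CN^{1-r/2}$ for $r>2$, $r=2$ or $r<2$ respectively.
\end{lem}

\begin{proof}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-K,K]$ and supported in $(-2K,2K)$. Let $\tilde\alpha$ be the $4K$-periodic function equal to $\alpha_m+\chi(\alpha-\alpha_m)$ on $[-2K,2K]$.

For \eqref{eq:sig} and $j\ge1$, the $j$th derivative of $\tilde\alpha$ has $L^1$ norm $O(\sigma^{j-1})$ over a period. Taking $j=1$ and $j=4$ gives $|\hat\alpha_k|\le C\min(|k|^{-1},\sigma^3k^{-4})$. Hence $\sum_kk^2|\hat\alpha_k|\le C\sigma^2$.

For \eqref{eq:pow}, split $x_+^r\chi(x)$ by multiplying it by $\chi(kx)$ and by $1-\chi(kx)$. The first part has $L^1$ norm $O(|k|^{-1-r})$. For a fixed integer $j>r+1$, the $j$th derivative of the second part has $L^1$ norm $O(|k|^{j-1-r})$. Integrating by parts $j$ times gives the bound on $\hat\alpha_k$. The bounds on $\Phi$ follow from \eqref{eq:Phi}.
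\end{proof}

\subsection{An exact spike decision from a few synapses}

Fix $z\in[-K,K]^N$, and write $\bar z=\frac1N\sum_jz_j$ and $\langle g\rangle=\frac1N\sum_jg(z_j)$. For $n\ge1$, let
\[
Y_n=\frac1n\sum_{l=1}^{M}z_{J_l},
\]
where $M$ is Poisson with mean $n$ and the $J_l$ are independent uniform indices. We first treat one Fourier mode, with a variant of the Poisson estimator of an exponential \cite{beskos}.

\begin{lem}\label{lem:mode}
Let $0<k^2\le n$. There is a random variable $\Pi_{k,n}$, independent of $Y_n$ and computed from $O(1)$ uniformly chosen entries of $z$ on average, such that
\[
|\Pi_{k,n}|\le\frac{3k^2}{n},\qquad \E\big[e^{\ii\omega_kY_n}(1+\Pi_{k,n})\big]=e^{\ii\omega_k\bar z}.
\]
\end{lem}

\begin{proof}
Let $\psi(y)=n(1+\ii\omega_ky/n-e^{\ii\omega_ky/n})$. On $[-K,K]$ we have $|\psi|\le\eta$, where $\eta=\omega_k^2K^2/(2n)=\pi^2k^2/(8n)$. The compound Poisson formula gives
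\[
\E e^{\ii\omega_kY_n}=\exp\big(\ii\omega_k\bar z-\langle\psi\rangle\big).
\]
Let $M'$ be Poisson with mean $\eta$, conditioned to be positive, so that $\E M'\le2$. With fresh uniform indices $J'_l$, set
\[
\Pi_{k,n}=(e^\eta-1)\prod_{l=1}^{M'}\frac{\psi(z_{J'_l})}{\eta}.
\]
Then $\E\Pi_{k,n}=\sum_{l\ge1}\langle\psi\rangle^l/l!=e^{\langle\psi\rangle}-1$, which proves the identity. By convexity, $|\Pi_{k,n}|\le e^\eta-1\le(e^{\pi^2/8}-1)k^2/n\le3k^2/n$.
\end{proof}

Set $\lambda=2\alpha_M$ and $f=(\tilde\alpha-\alpha_m/2)/\lambda$. As usual for Bernoulli factories \cite{latuszynski}, we obtain a coin from an unbiased estimator with values in $[0,1]$.

\begin{lem}\label{lem:coin}
Under Assumption~\ref{a:rate}, a bit of mean $f(\bar z)$ can be drawn at expected cost at most $C\Phi$. The list of indices that are read depends only on the internal randomness of the procedure, and not on $z$. So does a bound on its cost with mean at most $C\Phi$.
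\end{lem}

\begin{proof}
Let $\kappa=\alpha_m/(20\alpha_M)\le1/20$, so that $5\kappa\le f\le1/2$. Let $n=1+\lfloor F(N)/(\lambda\kappa)\rfloor$. If $n>N$, we read all of $z$ and evaluate $f(\bar z)$, at cost $CN\le C\Phi$.

Suppose now that $n\le N$. Then $n+F(N)\le C\Phi$, and the Fourier coefficients of $f$ satisfy
\begin{equation}\label{eq:small}
\sum_k|\hat f_k|\min(1,k^2/n)=\frac{F(n)}{\lambda n}\le\frac{F(N)}{\lambda n}\le\kappa .
\end{equation}
In particular, the real function $P(y)=\sum_{k^2\le n}\hat f_ke^{\ii\omega_ky}$ takes its values in $[4\kappa,1/2+\kappa]$. Define
\[
G_k=\begin{cases}
\hat f_k\,e^{\ii\omega_kY_n}\,\Pi_{k,n}&\text{if }0<k^2\le n,\\
\hat f_k\,e^{\ii\omega_kY_{k^2}}(1+\Pi_{k,k^2})&\text{if }n<k^2\le N,
\end{cases}
\qquad
G_\infty=f(\bar z)-\sum_{k^2\le N}\hat f_ke^{\ii\omega_k\bar z}.
\]
In what follows, sums over $k$ range over these indices, including $\infty$. By Lemma~\ref{lem:mode},
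\[
f(\bar z)=\E P(Y_n)+\sum_k\E\operatorname{Re}G_k .
\]
Moreover $|G_k|\le a_k$, where $a_k=4|\hat f_k|\min(1,k^2/n)$ for finite $k$, and $a_\infty=\sum_{l^2>N}|\hat f_l|$. By \eqref{eq:small}, $A=\sum_ka_k\le4\kappa$. Hence $A\le P\le1-A$.

The procedure is the following.
\begin{itemize}
\item With probability $2a_k$, draw $G_k$ and output $1$ with probability $(1+\operatorname{Re}G_k/a_k)/2$.
\item With the remaining probability $1-2A$, draw $Y_n$ and output $1$ with probability $(P(Y_n)-A)/(1-2A)$.
\end{itemize}
The output has mean $\sum_k(a_k+\E\operatorname{Re}G_k)+\E P(Y_n)-A=f(\bar z)$.

To select the branch, we test the last branch and the branch $\infty$ first, and then scan the others by increasing $|k|$. On average, the last branch costs $O(n)$, a finite branch $k$ costs $O(\max(n,k^2))$, and the branch $\infty$ costs $O(N)$. The expected cost is therefore at most $C(n+F(N))\le C\Phi$.
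\end{proof}

\subsection{An exact synapse from a few spikes}

We construct the network from independent Poisson clocks. Each neuron $i$ has three of them.
\begin{itemize}
\item A \textit{rest} point, at rate $\beta$, sets $V^i$ to $0$.
\item A \textit{forced} point, at rate $\alpha_m/2$, makes $i$ spike if $V^i=0$.
\item A \textit{proposal} point, at rate $\lambda$, carries the internal randomness of one run of Lemma~\ref{lem:coin}. It makes $i$ spike if $V^i=0$ and this run, applied to $z_j=W^{ij}_{t^-}V^j_{t^-}$, outputs $1$.
\end{itemize}
The spiking rate is $\alpha_m/2+\lambda f(I^i)=\alpha(I^i)$, as required. We write $\lambda_0=\beta+\alpha_m/2+\lambda$.

Each forced or proposal point of $i$ also carries independent uniform marks $U^\pm_{j,w}$, for $j\ne i$ and $w\in\mathcal W$. If it produces a spike, we apply to $W^{ij}$ and to $W^{ji}$ the respective maps
\begin{equation}\label{eq:maps}
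w\mapsto w+\mathbbm 1_{\{U^+_{j,w}<p^+(S^j,w)\}},\qquad
w\mapsto w-\mathbbm 1_{\{U^-_{j,w}<p^-(S^j,w)\}}.
\end{equation}
This process has the law described in Section~\ref{sec:model}. Our algorithms compute parts of this very process. They draw each mark when it is first needed and store it, so their output has the exact law.

The next lemma combines a forward pass with coupling from the past \cite{propp}. Because of the forward pass, the synapse need not forget its initial value.

\begin{lem}\label{lem:read}
Let Assumption~\ref{a:rule} hold, and fix $i\neq j$ and $t>0$. From the spike lists of $i$ and $j$ on $[0,t)$, one can compute $W^{ij}_{t^-}$ at a cost bounded by a function of the marked clocks on $[0,t)$ whose mean is at most $C$, uniformly in $t$.
\end{lem}

\begin{proof}
Draw an edge from $w$ to $w\pm1$ if $p^\pm(\cdot,w)$ is not identically zero. Call \textit{closed class} a strongly connected component of this graph that no edge leaves. A closed class is an interval, and the maps \eqref{eq:maps} send it into itself.

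\textit{The algorithm.} Starting from $W_0^{ij}$, apply the maps attached to the spikes of $i$ and $j$ in chronological order, until the value lies in a closed class $\mathcal K$. If time $t$ is reached first, return the current value. Otherwise, compose the maps backwards from $t$, and keep the table of the composition on $\mathcal K$. Stop when this table is constant or when the two passes meet. The weight remains in $\mathcal K$ once it has entered it, so $W^{ij}_{t^-}$ is determined in both cases. Each step costs $O(K)$, since the required age is available while the two lists are merged.

\textit{A coalescing word.} For an edge $e=(w,w')$, let $g_e$ send $w$ to $w'$ and fix all other values. There is a finite composition $g$ of such maps which sends $\mathcal W$ into the union of the closed classes and is constant on each closed class. To build it, treat the elements of $\mathcal W$ one at a time, and append the edges of a path from the current image of that element to a closed class. Images that already lie in a closed class stay there. Then, for each closed class $\{a,\dots,b\}$, append the edges $(a,a+1),\dots,(b-1,b)$.

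\textit{Realising the word.} By continuity, there are $p_0>0$ and, for each edge $e=(w,w\pm1)$, a nonempty bounded open interval $J_e\subset(0,\infty)$ on which $p^\pm(\cdot,w)\ge p_0$. For $e=(w,w+1)$, consider four successive clock points: rest of $j$, forced of $j$, rest of $i$, forced of $i$. Require that the delay between the two forced points lies in $J_e$. Require also that all their marks acting on $W^{ij}$ exceed $\bar p$, except that $U^+_{j,w}<p_0$ at the last point. Whatever the state of the network, both forced points are spikes, and their combined map on $W^{ij}$ is $g_e$. For $e=(w,w-1)$, exchange the roles of $i$ and $j$ and use the mark $U^-_{i,w}$.

Cut time into blocks of a fixed length $t_b$. Call a block \textit{good} if the clock points of $i$ and $j$ in it consist exactly of one such group for each letter of $g$, in order. For $t_b$ large enough, this has a probability $q>0$ that depends only on $K,\alpha_m,\alpha_M,\beta,p^\pm$. Whether a block is good depends only on the marked clocks inside it. A good block applies the map $g$ to $W^{ij}$.

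The forward pass goes no further than the first good block. The backward pass goes no further than the last good block contained in $[0,t)$. Thus each pass enters its $l$th complete block only if the previous $l-1$ are not good. This event has probability $(1-q)^{l-1}$ and is independent of the number of points in the $l$th block. Including the incomplete block at $t$, the mean number of clock points in the blocks that can be visited is at most $2\lambda_0t_b(2+2/q)$.
\end{proof}

\subsection{Proof of Main Result~\ref{mr:upper} and of the upper bounds}

\begin{proof}[Proof of Main Result~\ref{mr:upper}]
Generate the superposition of all clocks, of rate $N\lambda_0$, in chronological order. Maintain the potentials and the spike lists. At a proposal point, run Lemma~\ref{lem:coin}, and obtain each requested weight from Lemma~\ref{lem:read}. The list of requested indices is independent of the marked clocks before that point. By the compensation formula for Poisson processes, the expected total cost is at most $CN+N\lambda_0T\cdot C\Phi$. This proves the first point. The second is Lemma~\ref{lem:read} at time $T$, which is almost surely not a clock point.

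For the third point, we explore only the ancestors of the chosen neuron, as in \cite{galves,phi}. To \textit{advance} a neuron to time $t$, generate and process, in order, its unprocessed clock points before $t$. At a proposal point at time $u$, first advance to time $u$ every other neuron in the list of requested indices. Then obtain the required potentials and weights by replaying the jump lists from time $0$. Times decrease strictly along the recursion, so it terminates.

Every processed point ends a chain of clock points $(i_1,u_1),\dots,(i_l,u_l)$ of the following kind. The neuron $i_1$ is the chosen one, $T\ge u_1>\dots>u_l$, and each $i_{a+1}$ belongs to the list carried by $(i_a,u_a)$. The lists have mean length at most $C\Phi$. The work done at $(i_l,u_l)$ itself is bounded in terms of its own randomness and of the numbers of clock points before $u_l$. This bound has mean at most $C\Phi(1+T)$. By the multivariate Mecke formula \cite{last}, the expected cost is at most
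\[
C+\sum_{l\ge1}\frac{(\lambda_0T)^l}{l!}(C\Phi)^{l}(1+T)\le Ce^{C\Phi T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Main Result~\ref{mr:sharp}]
From now on, the constants may depend on $T$. Main Result~\ref{mr:upper} and Lemma~\ref{lem:fourier} give all the bounds, except the one involving $\varepsilon>0$ for $r<2$.

Let $\Omega=\lceil(C_2\sqrt N/\varepsilon)^{1/r}\rceil$, with $C_2$ a large constant. If $\Omega>\sqrt N$, the exact simulator suffices. Otherwise, let $\alpha_\Omega(x)=\sum_{|k|\le\Omega}\hat\alpha_ke^{\ii\omega_kx}$. By Lemma~\ref{lem:fourier},
\[
\zeta:=\sup|\tilde\alpha-\alpha_\Omega|\le C\Omega^{-r}\le \frac{C\varepsilon}{C_2\sqrt N}.
\]
For $C_2$ large, $\alpha_\Omega$ takes its values in $[\alpha_m/2,2\alpha_M]$. We use \eqref{eq:girsanov} and the inequality $a\log(a/b)-a+b\le(a-b)^2/b$. They show that the relative entropy of the network with rate $\alpha$, with respect to the one with rate $\alpha_\Omega$, is at most $2NT\zeta^2/\alpha_m$. For $C_2$ large, Pinsker's inequality bounds their total variation distance by $\varepsilon$.

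We simulate the second network exactly. Its function $F$ is bounded by $C\Omega^{2-r}$. Evaluating $\alpha_\Omega$ costs $O(\Omega)$, and this is needed only when a whole row is read. The total cost is thus at most $CN\Omega^{2-r}$.
\end{proof}

\subsection{A general lower bound}

Let $\Sigma_n(x)$ be a sum of $n$ independent signs $\pm1$ of mean $x$. Set
\[
\bar\alpha_n(x)=\E\,\alpha\big(\Sigma_n(x)/N\big)-\alpha_m .
\]

\begin{definition}
A scale $h\in(0,1/10]$ has contrast $\gamma>0$ if, for every integer $n\in[N/4,N]$,
\[
\bar\alpha_n(h)\ge\gamma\qquad\text{and}\qquad \max\{\bar\alpha_n(-h),\bar\alpha_n(-5h)\}\le\gamma/16 .
\]
\end{definition}

\begin{proposition}\label{prop:lower}
Under Assumptions~\ref{a:rule} and~\ref{a:rate}, there are $c,C_0,N_0>0$, depending only on $\alpha_M,\beta,T$, with the following property. Let $N\ge N_0$ and $0\le\varepsilon\le1/2$. Let $\mathcal H$ be a set of $L$ scales, $1\le L\le N$, any two of which differ by a factor at least $2$. Suppose that each $h\in\mathcal H$ has a contrast $\gamma_h\ge C_0\varepsilon\sqrt{L/N}$. Then, for some initial condition, every given $\varepsilon$-simulator reads on average at least
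\[
cN\sum_{h\in\mathcal H}\frac{\gamma_h}{h^2}
\]
entries of $W_0$.
\end{proposition}

\subsubsection{The random initial condition}

Following a classical method in statistics \cite{lepski}, we use two distributions with matching moments:
\[
\pi_h^-=\tfrac14\delta_h+\tfrac34\delta_{-3h},\qquad
\pi_h^+=\tfrac34\delta_{-h}+\tfrac14\delta_{-5h}.
\]
We write $g(\pi)=\int g\,d\pi$. Then $g(\pi_h^-)-g(\pi_h^+)$ is a quarter of a third difference of $g$ with step $2h$. Hence
\begin{equation}\label{eq:third}
|g(\pi_h^+)-g(\pi_h^-)|\le2h^3\sup_{|x|\le5h}|g'''(x)|.
\end{equation}

Each neuron $i$ independently receives a hidden label and a bias $x_i$. With probability $1/2$, the label is $0$ and $x_i=0$. Each of the $2L$ labels $(h,\pm)$ has probability $1/(4L)$, and for this label $x_i$ has law $\pi_h^\pm$. We denote by $\pi$ the resulting law of $x_i$. We set $b_{i,h}=\pm1$ if the label is $(h,\pm)$, and $b_{i,h}=0$ otherwise.

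Given the biases, the weights $W_0^{ij}$, $j\ne i$, are independent signs of mean $x_i$. Independently, the $V_0^i$ are independent fair bits, and the $S_0^i$ are independent and uniform on $[s_0,s_0+1]$. We set $t_0=\min\{T,1/(10(\alpha_M+\beta))\}$ and choose $s_0$ so large that
\begin{equation}\label{eq:s0}
N\sup_{s\ge s_0,\,w}p^-(s,w)\le\frac{t_0}{100}\min_h\gamma_h .
\end{equation}
Let $Q_i$ be the number of distinct off-diagonal entries that the algorithm reads in row $i$, and let $Q=\sum_iQ_i$. It suffices to bound $\E Q$ from below for this random input.

\subsubsection{What an algorithm can learn}

The \textit{transcript} consists of $V_0$, $S_0$, the internal randomness of the algorithm and the entries it has read. It determines the output. Let $d_{i,h}$ be the conditional mean of $b_{i,h}$ given the transcript, and let $\Delta_h=\sum_i\E|d_{i,h}|$. The next lemma shows that the costs of learning at different scales add up. This is the source of the logarithm at $r=2$.

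\begin{lem}\label{lem:learn}
For any algorithm, the labels are independent given the transcript. Moreover, for an absolute constant $C$,
\[
\sum_{h\in\mathcal H}h^{-2}\Delta_h\le\frac CL\,\E Q .
\]
\end{lem}

\begin{proof}
Let $\Lambda^i(x)$ be the product of the factors $1+xw$ over the entries $w$ read in row $i$. The likelihood of the biases given the transcript is proportional to $\prod_i\Lambda^i(x_i)$. This proves the independence.

Fix $i$. Let $\Pb_0$ be the law obtained by setting $x_i=0$ and leaving the other rows random. The law of the transcript has density $\Lambda^i(\pi)$ with respect to $\Pb_0$. By Bayes' formula,
\begin{equation}\label{eq:bayes}
\E|d_{i,h}|=\frac1{4L}\,\E_0\big|\Lambda^i(\pi_h^+)-\Lambda^i(\pi_h^-)\big| .
\end{equation}

Under $\Pb_0$, we can answer the successive new queries in row $i$ with independent fair signs $w_1,w_2,\dots$ Then $Q_i\le N$ is a stopping time for the filtration generated by these signs, with all other randomness known at time $0$. Set
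\[
\Lambda_n(x)=\prod_{l\le n}(1+xw_l),\qquad X_n=\sum_{l\le n}w_l,\qquad \rho_n=\sqrt n+\max_{l\le n}|X_l| ,
\]
and $D_n=\Lambda_n(\pi_h^+)-\Lambda_n(\pi_h^-)$. For $|x|\le1/2$, $\Lambda_n(x)$ is a positive martingale. Note that $\Lambda^i=\Lambda_{Q_i}$ and $D_0=0$.

Let $\nu$ be the first $n$ such that $h\rho_n>1$. The sequence $\rho_n$ is increasing, with increments at most $2$. For $1\le n\le\nu$ and $|x|\le5h$, we thus have $|x|\le\min(1/2,6/\rho_n)$. Now
\[
\log\Lambda_n(x)=\frac n2\log(1-x^2)+X_n\operatorname{artanh}x ,
\]
with $n\le\rho_n^2$, $|X_n|\le\rho_n$ and $\rho_n\ge1$. In this range, the $j$th derivative of $\log\Lambda_n$ is therefore bounded by $C\rho_n^j$ for $0\le j\le3$. It follows that $\Lambda_n\le C$ and $|\Lambda_n'''|\le C\rho_n^3$.

On $\{Q_i<\nu\}$, inequality \eqref{eq:third} gives $|D_{Q_i}|\le C(h\rho_{Q_i})^3$. On the complement, which is $\{h\rho_{Q_i}>1\}$, optional stopping gives
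\[
\E_0\big[|D_{Q_i}|;\,Q_i\ge\nu\big]
\le\E_0\big[\Lambda_\nu(\pi_h^+)+\Lambda_\nu(\pi_h^-);\,Q_i\ge\nu\big]
\le C\,\Pb_0(Q_i\ge\nu).
\]
Thus $\E_0|D_{Q_i}|\le C\,\E_0\min\{1,(h\rho_{Q_i})^3\}$.

For any $\rho\ge0$, summing two geometric series gives $\sum_hh^{-2}\min\{1,(h\rho)^3\}\le4\rho^2$. Doob's inequality and $\E_0X_{Q_i}^2=\E_0Q_i$ give $\E_0\rho_{Q_i}^2\le10\,\E_0Q_i$. Finally, $\E_0Q_i\le2\,\E Q_i$, because the label $0$ has probability $1/2$. We insert these bounds in \eqref{eq:bayes} and sum over $i$.
\end{proof}

\subsubsection{What the network reveals}

Let $\mathcal O$ consist of $S_0$ and of the raster on $[0,t_0]$, including $V_0$. Let $\mathcal R$ be the set of neurons whose potential stays at $0$ on $[0,t_0]$. Let $\mathcal G$ be the event that $|\mathcal R|\ge N/4$, that at least $N/4$ potentials stay at $1$ on $[0,t_0]$, and that at most $N$ spikes occur in this interval.

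The jumps of each neuron are dominated by independent Poisson clocks of total rate $\alpha_M+\beta$, which do not ring on $[0,t_0]$ with probability at least $e^{-1/10}>0.9$. Chernoff bounds then give $\Pb(\mathcal G^c)\le Ce^{-cN}$ for the true network. We choose $N_0$ so that $\Pb(\mathcal G)\ge0.99$.

\begin{lem}\label{lem:reveal}
For the true network, the labels are independent given $\mathcal O$. On $\mathcal G$, for all $i\in\mathcal R$ and $h\in\mathcal H$,
\[
\theta_{i,h}:=\E[b_{i,h}\mid\mathcal O]\ge\frac{t_0\gamma_h}{160L},\qquad \Pb(b_{i,h}\ne0\mid\mathcal O)\le\frac1L .
\]
\end{lem}

\begin{proof}
Under $\Pb^\circ$, the raster is independent of the labels and of $W_0$. Given $\mathcal O$, the rows of the weight process, together with their labels and biases, are then independent. The factor $\mathcal L_i$ in \eqref{eq:girsanov} depends only on $\mathcal O$ and on row $i$. The rows therefore remain conditionally independent under the true law, despite the feedback in the network.

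For $i\in\mathcal R$, the likelihood of $x_i=x$ is proportional to
\[
\ell(x)=\E^\circ\Big[\exp\Big(-\int_0^{t_0}\alpha(I^i_t)\,dt\Big)\Bigm|\mathcal O,\ x_i=x\Big]\in[0.9,1].
\]
Hence $\Pb(b_{i,h}\ne0\mid\mathcal O)\le1/(1.8L)$, and
\[
\theta_{i,h}=\frac{\ell(\pi_h^+)-\ell(\pi_h^-)}{4L\,\ell(\pi)} .
\]

Neuron $i$ does not spike, so its row can change only by depression, while its age is at least $s_0$. On $\mathcal G$, there are at most $N$ occasions for this. By \eqref{eq:s0}, freezing the row changes $\ell$ by at most $t_0\gamma_h/100$.

For the frozen row, $I_t^i$ has the law of $\Sigma_{n_t}(x)/N$, where $n_t\in[N/4,N]$ is the number of active neurons. The frozen likelihood is $e^{-\alpha_mt_0}(1-u(x))$, where
\[
u(x)=\E[1-e^{-J}],\qquad J=\int_0^{t_0}\big(\alpha(I^i_t)-\alpha_m\big)dt,\qquad \E J=\int_0^{t_0}\bar\alpha_{n_t}(x)\,dt .
\]
Since $0\le J\le1/10$, we have $J/2\le1-e^{-J}\le J$. The definition of the contrast gives $u(\pi_h^-)\ge u(h)/4\ge t_0\gamma_h/8$ and $u(\pi_h^+)\le t_0\gamma_h/16$. Therefore
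\[
\ell(\pi_h^+)-\ell(\pi_h^-)\ge\Big(\frac{0.9}{16}-\frac2{100}\Big)t_0\gamma_h\ge\frac{t_0\gamma_h}{40}.\qedhere
\]
\end{proof}

\subsubsection{Comparison of the two laws}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $h\in\mathcal H$ and drop it from the notation $b_{i,h}$, $d_{i,h}$, $\theta_{i,h}$. Set
\[
Z=\sum_{i\in\mathcal R}b_i,\qquad m=\frac{t_0N\gamma_h}{640L},\qquad B=\sqrt{N/L}\ge1 .
\]
The joint law of the input, the labels and the raster is within total variation distance $\varepsilon$ for the simulator and for the network. We show that this forces $\Delta_h\ge cm$. Lemma~\ref{lem:learn} then gives the proposition.

For the network, we use Lemma~\ref{lem:reveal}. Given $\mathcal O$, on $\mathcal G$, the variable $Z$ is a sum of independent terms, with mean at least $m$ and variance at most $B^2$.

For the simulator, condition on the transcript, which determines $\mathcal R$ and $\mathcal G$. Move a mass $|d_i|/2$ between $+1$ and $-1$ in the law of $b_i$, independently for each $i$. This couples $b_i$ with a symmetric variable $b_i'$ such that $|b_i'|=|b_i|$ and the conditional mean of $|b_i-b_i'|$ is $|d_i|$. The sum $Z'=\sum_{i\in\mathcal R}b_i'$ is conditionally symmetric, and
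\begin{equation}\label{eq:sym}
\E|Z-Z'|\le\Delta_h,\qquad \E Z'^2\le\sum_i\Pb(b_i\ne0)=B^2/2 .
\end{equation}

\textit{First case: $m\ge10B$.} For the network, Chebyshev's inequality gives $\Pb(Z\ge m/2)\ge0.99\times0.96\ge0.95$. For the simulator, this probability is thus at least $0.45$. By \eqref{eq:sym}, it is at most
\[
\Pb(Z'\ge m/4)+\Pb(|Z-Z'|\ge m/4)\le0.08+4\Delta_h/m .
\]
Hence $\Delta_h\ge0.09\,m$.

\textit{Second case: $m<10B$.} Let $\phi(y)=\tanh(y/B)$. This function is odd and $1/B$-Lipschitz. For the simulator, \eqref{eq:sym} therefore gives $\E[\phi(Z)\mathbbm 1_{\mathcal G}]\le\Delta_h/B$.

For the network, fix $\mathcal O$ in $\mathcal G$. For $v\in[0,1]$, let $\E_v$ refer to independent variables $b_i$, $i\in\mathcal R$, with means $v\theta_i$ and with the same probabilities of being nonzero as under the true conditional law. The quantity $\E_v\phi(Z)$ vanishes at $v=0$, equals $\E[\phi(Z)\mid\mathcal O]$ at $v=1$, and satisfies
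\[
\frac d{dv}\E_v\phi(Z)=\sum_{i\in\mathcal R}\frac{\theta_i}2\,\E_v\big[\phi(Z-b_i+1)-\phi(Z-b_i-1)\big]\ge0 .
\]
Let $v_1=m/\sum_{i\in\mathcal R}\theta_i\le1$. For $v\le v_1$, we have $\E_v(Z-b_i)^2\le m^2+B^2\le101B^2$. So $|Z-b_i|\le15B$ with probability at least $1/2$, and each expectation in the sum is at least $c/B$. Integrating over $[0,v_1]$ gives $\E[\phi(Z)\mid\mathcal O]\ge cm/B$.

Comparing the two laws, we obtain $\Delta_h\ge cm-2\varepsilon B$. By assumption, $m/B\ge t_0C_0\varepsilon/640$. For $C_0$ large enough, it follows that $\Delta_h\ge cm/2$.
\end{proof}

\subsection{Proof of the lower bounds in Main Result~\ref{mr:sharp} and of Proposition~\ref{prop:marginal}}

\begin{proof}[Proof of the lower bounds in Main Result~\ref{mr:sharp}]
We may assume that $N$ is large. The number of jumps of the true raster dominates a Poisson variable of mean $NT\min(\alpha_m,\beta)$. An $\varepsilon$-simulator must therefore write at least $cN$ jumps with probability at least $1/4$. This gives $\mathcal C\ge cN$ and settles the case $r>2$.

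For $N/4\le n\le N$, the mean of $\Sigma_n(x)/N$ is at least $h/4$ if $x=h$, and at most $-h/4$ if $x\le-h$. By Hoeffding's inequality, a deviation of size $y$ in a given direction has probability at most $e^{-Ny^2/2}$. Both families of rate functions are nondecreasing. So, if $h\ge C_1/\sqrt N$ with $C_1$ a large constant,
\begin{equation}\label{eq:plus}
\bar\alpha_n(h)\ge\tfrac12\big(\alpha(h/8)-\alpha_m\big).
\end{equation}

\textit{The sigmoid.} Take $h=C_1/\min(\sigma,\sqrt N)$. If $h>1/10$, then $\min(\sigma^2,N)$ is bounded and $\mathcal C\ge cN$ suffices. Otherwise, \eqref{eq:plus} gives $\bar\alpha_n(h)\ge\gamma$, where $\gamma=(\alpha_M-\alpha_m)/4$. For $x\in\{-h,-5h\}$ and $C_1$ large,
\[
\bar\alpha_n(x)\le(\alpha_M-\alpha_m)\big(e^{-\sigma h/8}+e^{-Nh^2/128}\big)\le\gamma/16 .
\]
Proposition~\ref{prop:lower} applies with $\mathcal H=\{h\}$ for $N$ large. It gives $\mathcal C\ge cN\min(\sigma^2,N)$.

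\textit{The rectified power.} The right-hand side of \eqref{eq:plus} equals $\gamma_h=c_rh^r$, with $c_r>0$. For $x\le0$ and $y\ge0$, we have $\Pb(\Sigma_n(x)/N>y)\le e^{-Ny^2/2}$, so that $\bar\alpha_n(x)\le CN^{-r/2}$. For $C_1$ large, every $h\in[C_1/\sqrt N,1/10]$ thus has contrast $\gamma_h$.

If $r<2$, take the single scale
\[
h=C_3\max\big\{N^{-1/2},(\varepsilon/\sqrt N)^{1/r}\big\},
\]
with $C_3\ge C_1$ and $c_rC_3^r\ge C_0$. For $N$ large, $h\le1/10$ for all $\varepsilon\le1/2$. Proposition~\ref{prop:lower} gives $\mathcal C\ge cNh^{r-2}$, which is the announced bound.

If $r=2$, let $\mathcal H$ consist of the powers of $2$ in $[N^{-1/8},1/10]$. Then $L\asymp\log N$, and $\gamma_h\sqrt{N/L}\ge cN^{1/4}/\sqrt{\log N}$ tends to infinity. Each ratio $\gamma_h/h^2$ equals the same positive constant. Proposition~\ref{prop:lower} gives $\mathcal C\ge cN\log N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
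Use the single scale $h$ and the contrast $\gamma$ chosen above for the sigmoid. Then $m=\mu N$ for a constant $\mu>0$. For the network and $N$ large, Lemma~\ref{lem:reveal} gives
\[
\E Z\ge m\,\Pb(\mathcal G)-N\,\Pb(\mathcal G^c)\ge m/2 .
\]
The event $\{i\in\mathcal R\}$ depends only on the $i$th path. Given the input, its probability for the algorithm is thus within $\eta_0$ of the true one. Taking $\eta_0=\mu/4$, we get $\E Z\ge m/2-\eta_0N=m/4$ for the algorithm. On the other hand, $\E Z=\E\sum_{i\in\mathcal R}d_{i,h}\le\Delta_h$. Lemma~\ref{lem:learn} then yields $\E Q\ge cNh^{-2}\ge cN\min(\sigma^2,N)$.
\end{proof}

\end{document}
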